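# Two responses can trap the EM algorithm in two-component mixture linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhang and Mai (2023) proved that a penalized EM algorithm for mixture linear regression with a multivariate response is accurate when it starts near the truth. With one response, Gaussian predictors and two balanced symmetric components, the population likelihood has no spurious local maximum. We show that this fails with two responses, so a condition on the start is necessary. In the balanced Gaussian model with known error covariance, suppose that the standardized difference of the coefficient matrices has exactly two nonzero singular values, equal and at least 20. Then the population likelihood has a circle of spurious local maxima, even with free weights and coefficients. The circle attracts EM from a start that is exact for each response separately, and in a sparse high-dimensional example it traps the penalized algorithm. For the symmetric population likelihood we also prove a converse. If the second singular value carries at most a fraction $1/2-\gamma$ of the squared Frobenius norm, and that norm exceeds a constant depending only on $\gamma$, then there is no spurious local maximum, for any numbers of predictors and responses.

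## 1 Introduction

Let $X\in\mathbb R^p$ be a predictor, $Y\in\mathbb R^q$ a response, and $W\in\{1,2\}$ an unobserved label independent of $X$. We study the model

$$
\mathbb P(W=1)=\omega,\qquad Y\mid(X,W=k)\sim N(\beta_k^TX,\Sigma_y),\qquad X\sim N(0,\Sigma),\tag{1}
$$

where $\beta_1,\beta_2\in\mathbb R^{p\times q}$ and $\Sigma_y$ is known. The usual way to fit it is the EM algorithm (Dempster et al., 1977).

Wang, Zhang and Mai (2023) analyzed a group lasso penalized EM algorithm for (1). Their Theorem 3 gives a nearly optimal error rate under a signal-to-noise condition (C3′) and an initialization condition (C4), which places the start near the truth. They also argue that the responses should be fitted jointly, because all responses carry information about the same label. We ask whether (C4) can be removed, and whether joint fitting has a cost.

For $q=1$, local guarantees of this kind (Balakrishnan et al., 2017) were later made global. Kwon et al. (2019) proved that, with $\omega=1/2$ and $\beta_2=-\beta_1$, the only local maxima of the population likelihood are the true ones, and that randomly started EM finds them. Kwon et al. (2021) and Luo and Hashemi (2024) refined the rates and trajectories. For balanced mixtures of two Gaussians with known covariance, global convergence holds in every dimension (Xu et al., 2016; Daskalakis et al., 2017).

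The closest negative results concern Gaussian mixtures. They use three or more components (Jin et al., 2016), unequal weights that are held fixed (Xu et al., 2018), or a misspecified variance (Serov et al., 2026). One would therefore expect the balanced model (1) to have no spurious maximum. We know of no published analysis of its global landscape for $q\ge2$.

Our first contribution is a counterexample. Take two responses whose coefficient differences are orthogonal, equally strong, and above an explicit constant. The population likelihood then has a circle of local maxima at which the labels are predicted no better than by a coin toss. EM approaches this circle from the true parameter with the labels of one response exchanged.

Second, we show that in a sparse version of the example, the algorithm of Wang et al. is trapped in the same way. This holds with $p\ge n$, without sample splitting, and for all iterations.

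Third, we show that for the symmetric population likelihood at high signal-to-noise ratio, the counterexample is the only one. Away from matrices with exactly two equal nonzero singular values, there are no spurious maxima. The required signal strength is free of $p$ and $q$.

Section 2 describes the algorithms, Section 3 gives the counterexample, and Section 4 gives the converse. Section 5 discusses the limits of the results. All proofs are in the Supplement.

## 2 Estimation

We take $\Sigma=I_p$ and $\Sigma_y=I_q$. For the population results this loses no generality, since the likelihood and the unpenalized EM algorithm are equivariant under whitening. The algorithm uses a working error covariance $vI_q$, and $v=1$ is the correct specification.

Write $\theta=(\omega,\beta_1,\beta_2)$, $\omega_1=\omega$ and $\omega_2=1-\omega$, and let $\phi_v$ be the $N(0,vI_q)$ density. The E-step computes

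$$
\eta_k(\theta;X,Y)=\frac{\omega_k\phi_v(Y-\beta_k^TX)}{\omega_1\phi_v(Y-\beta_1^TX)+\omega_2\phi_v(Y-\beta_2^TX)}.
$$

Given $n$ independent observations, put $\eta_{ik}=\eta_k(\widehat\theta^{(t)};X_i,Y_i)$. Algorithm 2 of Wang et al. sets $\widehat\omega^{(t+1)}=n^{-1}\sum_i\eta_{i1}$ and updates the coefficients by minimizing

$$
\frac1{nv}\sum_{i=1}^n\sum_{k=1}^2\eta_{ik}\|Y_i-\beta_k^TX_i\|^2+\lambda^{(t+1)}\sum_{j,l}\sqrt{(\beta_1)_{jl}^2+(\beta_2)_{jl}^2}.\tag{2}
$$

The population EM map $\mathcal M$ is

$$
\omega\mapsto \mathrm E\eta_1,\qquad \beta_k\mapsto\{\mathrm E(\eta_kXX^T)\}^{-1}\mathrm E(\eta_kXY^T).
$$

It is continuous. Away from stationary points it strictly increases the population log-likelihood $L(\theta)=\mathrm E\log\sum_k\omega_k\phi_v(Y-\beta_k^TX)$.

## 3 Theory

### 3.1 Preliminary

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|F\|_k$ for the $L^k$ norm of a random variable. The true weight is $\omega^*=1/2$ throughout. Put

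$$
\bar\beta=\frac{\beta_1^*+\beta_2^*}2,\qquad A=\frac{\beta_1^*-\beta_2^*}2,\qquad \theta(B)=(1/2,\ \bar\beta+B,\ \bar\beta-B),
$$

so that the truth is $\theta^*=\theta(A)$.

In population calculations we subtract $\bar\beta^TX$ from $Y$. Then $(X,Y)$ and $(X,-Y)$ have the same law, and the expectation of any function that is even in $Y$ may be computed with

$$
Y=A^TX+\epsilon,\qquad \epsilon\sim N(0,I_q).\tag{3}
$$

In the coordinates $\nu=\frac12\log(\omega_1/\omega_2)$ and $\beta_{1,2}=\bar\beta+D\pm B$, expanding the squares gives, up to a constant,

$$
L=-\frac{\|D\|^2+\|B\|^2}{2v}+\mathrm E\log\cosh\Big\{\nu+\frac{X^TB(Y-D^TX)}v\Big\}-\log\cosh\nu.\tag{4}
$$

At $\theta(B)$ we have $\eta_{1,2}=\{1\pm\tanh(X^TBY/v)\}/2$. The symmetry in $Y$ therefore gives

$$
\mathcal M\{\theta(B)\}=\theta\{M(B)\},\qquad M(B)=\mathrm E\{\tanh(X^TBY/v)XY^T\}.\tag{5}
$$

### 3.2 Main results

The counterexample uses two conditions.

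- **(A1)** $A$ has exactly two nonzero singular values, both equal to some $a\ge10$.
- **(A2)** The working variance satisfies $0<v\le2$.

After rotating $X$ and $Y$, Condition (A1) says that $A=aI_2$. Here and below, a $2\times2$ matrix is padded with zeros to size $p\times q$. Condition (A2) includes the correct variance, and the whole range of misspecification that Wang et al. consider for one response.

Let $J=\mathrm{diag}(1,-1)$ and $\theta^\dagger=\theta(aJ)$. This is the true parameter with the second columns of $\beta_1^*$ and $\beta_2^*$ exchanged. It gives the exact conditional law of each single response given $X$. The first lemma identifies where EM goes from this point.

**Lemma 1.** *Under (A1) and (A2), there is $b\in[0.6a,0.64a]$ such that $\mathcal M^t(\theta^\dagger)\to\theta(bJ)$. Every point of the circle*

$$
\mathcal C=\{\theta(bO):\ O\in\mathbb R^{2\times2},\ O^TO=I_2,\ \det O=-1\}
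$$

*is fixed by $\mathcal M$ and stationary for $L$, and $L$ is constant on $\mathcal C$.*

The next two lemmas show that this circle is stable.

**Lemma 2.** *Under (A1) and (A2), the Hessian of $L$ in all of $(\omega,\beta_1,\beta_2)$ is negative semidefinite at each point of $\mathcal C$. Its kernel is the tangent line to $\mathcal C$.*

**Lemma 3.** *Assume (A1) and (A2), and let $\gamma>0$. There exist $\delta_0>0$, $t_0$ and a compact convex parameter set $\Theta_0$ with the following property. Suppose that $\|\theta_0-\theta^\dagger\|\le\delta_0$, and that $\|\theta_{t+1}-\mathcal M(\theta_t)\|\le\delta_0$ whenever $\theta_t\in\Theta_0$. Then $\theta_t\in\Theta_0$ for all $t$, and $\mathrm{dist}(\theta_t,\mathcal C)\le\gamma$ for all $t\ge t_0$.*

**Theorem 1.** *Under (A1) and (A2), every $\theta\in\mathcal C$ is a local maximum of $L$ over $(\omega,\beta_1,\beta_2)$, and it has the following properties.*

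1. *$L(\theta^*)-L(\theta)\ge a^2/(2v)$.*
2. *$\|\beta_k-\beta_{k'}^*\|>\|A\|$ for all $k,k'\in\{1,2\}$.*
3. *The rule $\arg\max_k\eta_k(\theta;X,Y)$ misclassifies with probability exactly $1/2$.*

*Moreover, $\mathrm{dist}\{\mathcal M^t(\theta_0),\mathcal C\}\to0$ for all $\theta_0$ in an open neighbourhood of $\theta^\dagger$.*

The start $\theta^\dagger$ arises naturally. Take $q=2$, $v=1$ and $\bar\beta=0$, and run the symmetric population EM algorithm on each response from independent, isotropic random starts. By Kwon et al. (2019), each run recovers its column of $A$ up to a fair random sign. Stacking the two answers gives $\theta^\dagger$ or its relabelling with probability $1/2$. Joint EM never repairs the mismatch.

The example also persists under perturbation. The function $L$ is jointly continuous in $\theta$ and the true parameter, and by Lemma 2 it is strictly smaller on the boundary of a thin tube around $\mathcal C$ than on $\mathcal C$. So for an open set of true parameters, the tube contains a local maximum that is not global.

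The next theorem carries the failure over to the high-dimensional algorithm.

**Theorem 2.** *Let $q=2$ and $\beta_1^*=-\beta_2^*=aI_2$, with $a\ge10$ and $v\in(0,2]$ fixed. Let $n\to\infty$ with $p\ge n$ and $\log p=o(n)$. For each $\gamma>0$ there are constants $C,\delta,t_0>0$ such that the following holds with probability tending to one. For every start within $\delta$ of $\theta^\dagger$ whose coefficients vanish outside the first two rows, and every sequence*

$$
C\sqrt{\log(p)/n}\le\lambda^{(t)}\le\delta,
$$

*the iterates of (2) satisfy $\mathrm{dist}(\widehat\theta^{(t)},\mathcal C)\le\gamma$ for all $t\ge t_0$.*

The permitted penalties include a fixed $\lambda$ of the order $\log n\sqrt{\log(p)/n}$ used by Wang et al., whenever this tends to zero. For large $a$, the example meets every assumption of their Theorem 3 on the model. The failure is due to the start, and no increase in $a$ removes it.

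## 4 Extension to general coefficient matrices

We now ask which other matrices $A$ create spurious maxima. As in Kwon et al. (2019), we take $v=1$ and consider the symmetric likelihood

$$
\ell(B)=L\{\theta(B)\}=\mathrm E\log\cosh(X^TBY)-\|B\|^2/2.
$$

Its gradient is $M(B)-B$, and its global maxima are $\pm A$. We first need a local result.

**Lemma 4.** *There are absolute constants $c_0,C_0>0$ such that, for all $p$ and $q$, if $\|A\|\ge C_0$ and $\|B-A\|\le c_0\|A\|$, then $\|M(B)-A\|\le\|B-A\|/2$.*

In Wang et al., both the signal-to-noise ratio and the radius of the basin are proportional to $\|A\|/q$. Lemma 4 removes the factor $1/q$ for the symmetric population algorithm.

Let $d_2(A)$ be the second largest singular value, with $d_2(A)=0$ if $\min(p,q)=1$. For $A\neq0$ we always have $d_2(A)^2\le\|A\|^2/2$. Equality holds exactly when $A$ has two nonzero singular values and they are equal.

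**Theorem 3.** *For each $\gamma\in(0,1/2]$ there is a constant $C(\gamma)$ such that the following holds for all $p$ and $q$. If*

$$
\|A\|\ge C(\gamma)\qquad\text{and}\qquad d_2(A)^2\le(1/2-\gamma)\|A\|^2,
$$

*then the Hessian of $\ell$ has a positive eigenvalue at every stationary point other than $\pm A$. In particular, $\pm A$ are the only local maxima. The starts $B$ for which $M^t(B)$ converges to any other point form a Lebesgue null set.*

Theorems 1 and 3 together give an exact classification.

**Corollary 1.** *Fix $A_0\ne0$ and let $A=rA_0$. For all sufficiently large $r$, the function $\ell$ has a local maximum that is not global if and only if $A_0$ has exactly two nonzero singular values and they are equal.*

Thus the effect of adding responses is not monotone. With $q$ strong, orthogonal signals of equal size, $\ell$ has spurious maxima for $q=2$, and has none for $q=1$ or any $q\ge3$.

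Kwon et al. (2019) locate all stationary points for $q=1$ and test the Hessian in the direction of the truth. We also use that direction. Our main test direction, however, is built from the negative part of a matrix attached to the stationary point, so we never need to locate the stationary points.

## 5 Discussion

Fitting the responses jointly can create a local maximum that is absent when they are fitted separately. Some condition on the start is therefore needed in any general guarantee for model (1). If separate fits are used for initialization, their labels should be aligned first.

The results have several limits. The trap is shallow when $a$ is large, since its curvature in the direction of $A$ is of order $a^{-2}$ for $v=1$. We do not claim that an isotropic random start is likely to fall into it. The error covariance is held fixed throughout. Theorem 3 concerns only the symmetric population likelihood, its constant is not explicit, and it does not assert that the iterates converge. A classification at moderate signal strength remains open.

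# Supplement

## S.1 Proof of Lemma 1

Work under (3) with $A=aI_2$, and write $x_j,y_l$ for the coordinates of $X,Y$. Put

$$
T_1=x_1y_1-x_2y_2,\quad T_2=x_1y_2+x_2y_1,\quad T_3=x_1y_1+x_2y_2,\quad T_4=x_1y_2-x_2y_1.
$$

The law of $(X,Y)$ has three kinds of symmetry.

- Changing the sign of $(x_1,y_1)$, of $(x_2,y_2)$, or of any other single coordinate. This fixes $T_1$.
- Exchanging $(x_1,y_1)$ with $(x_2,y_2)$. This sends $T_1$ to $-T_1$.
- Rotating $(x_1,x_2)$ and $(y_1,y_2)$ by the same angle. Since $T_1+iT_2=(x_1+ix_2)(y_1+iy_2)$, it follows that $(T_1,T_2)$ has a rotation-invariant law.

The first two symmetries give

$$
M(uJ)=f(u)J,\qquad f(u)=\tfrac12\mathrm E\{T_1\tanh(uT_1/v)\}.
$$

On $[0,\infty)$ the function $f$ is increasing, bounded and strictly concave, with $f(0)=0$ and $f'(0)=(1+2a^2)/v>1$. So it has a unique positive fixed point $b$, and its iterates from any $u>0$ converge to $b$.

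Jensen's inequality over $\epsilon$, rotation invariance and the Cauchy–Schwarz inequality give

$$
\frac{4a}\pi=a\,\mathrm E|x_1^2-x_2^2|\le \mathrm E|T_1|=\frac2\pi \mathrm E\sqrt{(x_1^2+x_2^2)(y_1^2+y_2^2)}\le\frac4\pi\sqrt{1+a^2}\le1.28a.\tag{S1}
$$

Hence $b\le0.64a$. Since $z\tanh z\ge|z|-1/e$, we also have $f(u)\ge2a/\pi-v/(2eu)$. This exceeds $u$ at $u=0.6a$, so $b\ge0.6a$.

By (4), $L$ is invariant under $(\nu,D)\mapsto(-\nu,-D)$, and its gradient in $B$ at $\theta(B)$ is $\{M(B)-B\}/v$. So $\theta(bJ)$ is stationary, and by (5) it is fixed. The rotations preserve $L$, commute with $\mathcal M$, and act transitively on $\mathcal C$. ∎

## S.2 Proof of Lemma 2

By rotation it suffices to consider $B=bJ$. Put $c=b/v\ge0.3a$ and

$$
\langle F\rangle=v^{-1}\mathrm E\{\mathrm{sech}^2(cT_1)F\}.
$$

The invariance under $(\nu,D)\mapsto(-\nu,-D)$ makes the mixed derivatives between $(\nu,D)$ and $B$ vanish. By (4), $v$ times the second derivative of $L$ in the direction $(\nu,D,H)$ is

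$$
\big[\langle(X^THY)^2\rangle-\|H\|^2\big]+\big[\langle(v\nu-X^TBD^TX)^2\rangle-v\nu^2-\|D\|^2\big].\tag{S2}
$$

**Step 1: a Fourier formula.** We have $\mathrm{sech}^2z=\int_0^\infty s\cos(sz)/\sinh(\pi s/2)\,ds$. So for a real polynomial $F$,

$$
\langle F\rangle=\frac2{\pi b}\int_0^\infty\mathrm{Re}\,\mathrm E(e^{itT_1}F)\,w(t)\,dt,\qquad w(t)=\frac{\pi t/(2c)}{\sinh\{\pi t/(2c)\}}.\tag{S3}
$$

The function $w$ decreases from 1, and $w(1)\ge0.95$ because $c\ge3$.

Let $P=1+t^2-2iat$ and $N=|P|^2=(1+t^2)^2+4a^2t^2$. Multiplying the density of $(x_1,y_1)$ by $e^{itx_1y_1}$ gives a complex Gaussian weight of total mass $P^{-1/2}$. Its normalized moments follow Wick's rule with covariance

$$
P^{-1}\begin{pmatrix}1&a+it\\a+it&1+a^2\end{pmatrix}.
$$

The pair $(x_2,y_2)$ gives the complex conjugate. For $j=1,2$ we obtain the following values.

| $F$ | $\mathrm{Re}\,\mathrm E(e^{itT_1}F)$ |
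|---|---|
| $1$ | $N^{-1/2}$ |
| $T_2^2/2$ | $(1+2a^2+t^2)N^{-3/2}$ |
| $T_4^2/2$ | $(1-t^2)N^{-3/2}$ |
| $x_j^2$ or $y_j^2/(1+a^2)$ | $(1+t^2)N^{-3/2}$ |
| $x_1^2x_2^2$ | $N^{-3/2}$ |
| $x_j^4$ | at most $3N^{-3/2}$ |

Since $N\ge1+4a^2t^2$ and $N(1/t)=N(t)/t^4$,

$$
\int_0^\infty N^{-3/2}dt\le\frac1{2a},\qquad \int_0^\infty N^{-1/2}dt=2\int_0^1N^{-1/2}dt\le\frac{\mathrm{arsinh}(2a)}a\le0.37.\tag{S4}
$$

**Step 2: the first bracket of (S2).** Consider the forms $T_1/\sqrt2,\dots,T_4/\sqrt2$, together with $x_jy_l$ for $\max(j,l)>2$. They correspond to an orthonormal basis of matrices $H$. By the first two symmetries in S.1, they are also orthogonal for $\langle\cdot\rangle$. So it suffices to check each one separately. Put $\mu_j=\langle T_j^2\rangle/2$.

Integration by parts along rotations of $(T_1,T_2)$ gives

$$
2b=\mathrm E\{T_1\tanh(cT_1)\}=c\,\mathrm E\{T_2^2\,\mathrm{sech}^2(cT_1)\}.
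$$

Thus $\mu_2=1$. This is the direction tangent to $\mathcal C$.

By (S4) and Fourier inversion, $T_1$ has density at most $0.37/\pi$. Since $\int_{\mathbb R}z^2\mathrm{sech}^2z\,dz=\pi^2/6$,

$$
\mu_1\le\frac{0.37\pi}{12bc^2}\le\frac{0.11}{ab}<1.
$$

Next, (S3) and (S4) give $\mu_4\le1/(\pi ab)<1$. For a lower bound, use $(1-t^2)w(t)\ge(1-t^2)w(1)$ and substitute $t\mapsto1/t$ on $(1,\infty)$. This gives

$$
\mu_4\ge\frac{2w(1)}{\pi b}\int_0^1(1-t^2)^2N^{-3/2}dt.
$$

On $[0,1/(2a)]$ the integrand is at least $0.98(1+4a^2t^2)^{-3/2}$, whose integral there is $0.98/(2\sqrt2a)$. Hence $\mu_4\ge0.2/(ab)$.

The form $T_3$ is the direction of the true matrix $A$. The identity $T_3^2+T_4^2=T_1^2+T_2^2$ gives

$$
\mu_3=1+\mu_1-\mu_4\le1-\frac{0.09}{ab}<1.
$$

For each remaining form, $\langle x_j^2y_l^2\rangle$ equals $\langle y_1^2\rangle$, $\langle x_1^2\rangle$ or $\langle1\rangle$. The table and (S4) give

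$$
\langle y_1^2\rangle=\mu_2-a^2\mu_4<1,\qquad \langle x_1^2\rangle=\frac{\langle y_1^2\rangle}{1+a^2}<\frac1{a^2},\qquad\langle1\rangle\le\frac{0.74}{\pi b}\le0.04.
$$

So the first bracket is negative except along the tangent to $\mathcal C$, where it is zero.

**Step 3: the second bracket of (S2).** We have

$$
X^TBD^TX=b\Big\{(D_{11}x_1^2-D_{22}x_2^2)+(D_{21}-D_{12})x_1x_2+\sum_{j>2}(D_{j1}x_1-D_{j2}x_2)x_j\Big\}.
$$

The monomials here are orthogonal for $\langle\cdot\rangle$, except for the pair $x_1^2,x_2^2$. Step 1 gives $\langle x_j^4\rangle\le3/(\pi ab)$ for $j=1,2$, and $\langle x_1^2x_2^2\rangle\le1/(\pi ab)$. Therefore

$$
\langle(X^TBD^TX)^2\rangle\le\max\Big(\frac{4b}{\pi a},\frac{b^2}{a^2}\Big)\|D\|^2\le0.82\|D\|^2.
$$

Also $\langle(v\nu)^2\rangle\le0.08v\nu^2$. The triangle and Cauchy–Schwarz inequalities give

$$
\langle(v\nu-X^TBD^TX)^2\rangle\le0.9(v\nu^2+\|D\|^2).
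$$

So the second bracket is negative definite. ∎

## S.3 Proofs of Lemma 3 and Theorem 1

**Proof of Lemma 3.** By Lemma 2 and Taylor expansion along normal segments, there is a closed tube $\mathcal T$ around $\mathcal C$, of radius at most $\gamma$, such that $L<L(\mathcal C)$ and $\nabla L\ne0$ on $\mathcal T\setminus\mathcal C$. The compact sets

$$
\mathcal K_h=\{\theta\in\mathcal T:L(\theta)\ge L(\mathcal C)-h\}
$$

shrink to $\mathcal C$ as $h\downarrow0$. Since $\mathcal M$ is continuous and fixes $\mathcal C$, we can choose $h>0$ with $\mathcal M(\mathcal K_h)\subset\mathrm{int}\,\mathcal T$.

Strict ascent off $\mathcal C$ gives $L\{\mathcal M(\theta)\}>L(\mathcal C)-h$ on $\mathcal K_h$. So $\mathcal M(\mathcal K_h)$ is a compact subset of the interior of $\mathcal K_h$. For small $\delta_0$, a perturbed step therefore cannot leave $\mathcal K_h$.

By Lemma 1, the orbit of $\theta^\dagger$ enters the interior of $\mathcal K_h$ at some time $t_0$. Choose $\Theta_0$ whose interior contains $\mathcal T$ and this orbit up to time $t_0$. For small $\delta_0$, continuity shows that every perturbed orbit stays in $\Theta_0$ up to time $t_0$, and lies in $\mathcal K_h$ at that time. ∎

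**Proof of Theorem 1.** The tube above shows that the points of $\mathcal C$ are local maxima. Use $|z|-\log2\le\log\cosh z\le|z|$ in (4), together with $\mathrm E(X^TAY)=2a^2$ under (3) and the bound (S1). This gives

$$
vL(\theta^*)\ge a^2-v\log2,\qquad vL(\mathcal C)\le b\,\mathrm E|T_1|-b^2\le(\mathrm E|T_1|)^2/4\le0.41a^2,
$$

which proves part 1.

A $2\times2$ reflection has trace zero, so $\|bO\pm A\|^2=\|A\|^2+2b^2$. This proves part 2. Given either label, $X^TOY$ has the symmetric continuous law of $T_1$, which proves part 3.

Finally, an exact orbit starting near $\theta^\dagger$ eventually stays in $\mathcal K_h$. Since $L$ increases along it, every accumulation point satisfies $L\{\mathcal M(\theta)\}=L(\theta)$. Such a point is stationary, and so lies in $\mathcal C$. ∎

## S.4 Proof of Theorem 2

We use the primal–dual witness method of Wainwright (2009). Apply Lemma 3 to the model with $p=2$, and pad its parameters with zero rows. The constants $C_1,C_2,C_3$ below depend only on $a,v,\gamma$.

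Put $O_i=(X_{i1},X_{i2},Y_i)\in\mathbb R^4$. For $\theta\in\Theta_0$, the weight $\eta_{ik}(\theta)$ depends on the data only through $O_i$. It is Lipschitz in $\theta$, with constant of order $1+\|O_i\|^2$.

Let $\widetilde\theta$ be the update of $\theta$ obtained by minimizing (2) over coefficients supported on the first two rows. By the uniform law of large numbers, $n^{-1}\sum_i\eta_{ik}(\theta)$ and $n^{-1}\sum_i\eta_{ik}(\theta)O_iO_i^T$ converge to their means uniformly on $\Theta_0$. The limiting weighted Gram matrices are uniformly positive definite, and subgradients of the penalty have entries of size at most $\lambda$. The first-order conditions therefore give

$$
\|\widetilde\theta-\mathcal M(\theta)\|\le C_1\lambda+o_P(1),\tag{S5}
$$

uniformly in $\theta\in\Theta_0$ and $\lambda\le1$.

For $j>2$, consider $G_{jkl}(\theta)=n^{-1}\sum_iX_{ij}\eta_{ik}(\theta)O_{il}$. Given all the $O_i$, this is a centred Gaussian process on a compact set of dimension nine. With probability tending to one, $n^{-1}\sum_i(1+\|O_i\|)^6$ is bounded by a constant. On that event the process has standard deviation $O(n^{-1/2})$, and its increments have standard deviation $O(n^{-1/2}\|\theta-\theta'\|)$. Dudley's bound, Gaussian concentration and a union bound give

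$$
\max_{j>2,\,k,\,l}\ \sup_{\theta\in\Theta_0}|G_{jkl}(\theta)|\le C_2\sqrt{\log(p)/n}
$$

with probability tending to one.

By (S5), $\widetilde\theta$ is bounded. So in each penalty group with $j>2$, the gradient of the quadratic part of (2) at $\widetilde\theta$ has norm at most $C_3\sqrt{\log(p)/n}$. Take $C>C_3$. The optimality conditions then hold strictly in all these groups. Since the restricted problem is strictly convex, $\widetilde\theta$ is the unique unrestricted update.

Choose $\delta\le\min\{1,\delta_0,\delta_0/(2C_1)\}$. By (S5) and induction, the iterates remain supported on the first two rows and satisfy the hypothesis of Lemma 3. The event used does not depend on the start, the penalties or $t$. ∎

## S.5 Proof of Lemma 4

From now on $v=1$, we work under (3), and $c,C$ denote positive absolute constants. We use three facts about a standard Gaussian vector $g$ of any dimension. For a symmetric matrix $Q$,

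$$
\|g^TQg\|_2^2=(\mathrm{tr}\,Q)^2+2\|Q\|^2.
$$

For a nonzero polynomial $F(g)$ of degree at most two,

$$
\|F\|_k\le(k-1)\|F\|_2\quad(k\ge2),\qquad \mathbb P(|F|\le u\|F\|_2)\le C\sqrt u\quad(u>0).\tag{S6}
$$

These last two are hypercontractivity (Janson, 1997, Chapter 5) and the inequality of Carbery and Wright (2001).

Write $Z_H=X^THY$ and $D=B-A$. Treating the cases $|Z_D|\le|Z_A|/2$ and $|Z_D|>|Z_A|/2$ separately gives

$$
|\tanh Z_B-\tanh Z_A|\le\frac{C\psi\,|Z_D|}{1+|Z_A|},\qquad\psi=e^{-|Z_A|/2}+1\{|Z_D|>|Z_A|/2\}.
$$

We have $Z_A=\|A^TX\|^2+\|A^TX\|\xi$ with $\xi\sim N(0,1)$, so $\|A^TX\|^2\le2|Z_A|+\xi^2$. Hence, for every $H$,

$$
\frac{|Z_H|}{\sqrt{1+|Z_A|}}\le\|H^TX\|\sqrt{2+\xi^2}+|X^TH\epsilon|.
$$

The right side has $L^4$ norm at most $C\|H\|$. Since $M(A)=A$, Hölder's inequality gives

$$
\|M(B)-A\|=\sup_{\|H\|=1}\mathrm E\{(\tanh Z_B-\tanh Z_A)Z_H\}\le C\|\psi\|_2\|D\|.
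$$

For $\|A\|\ge1$ we have $\|Z_A\|_2\ge\|A\|^2$ and $\|Z_D\|_2\le Cc_0\|A\|^2$. Splitting on the event $|Z_A|\le u\|A\|^2$ and using (S6),

$$
\mathrm E\psi^2\le C\big(\sqrt u+e^{-u\|A\|^2}+c_0^2/u^2\big).
$$

Choose $u$ small, and then $c_0$ small and $C_0$ large. ∎

## S.6 Proof of Theorem 3

Suppose that the first assertion fails for some $\gamma$. Then there is a sequence of instances $(p,q,A,B)$ with $r=\|A\|\to\infty$ and $d_2(A)^2\le(1/2-\gamma)r^2$, in which $B\ne\pm A$ is stationary with negative semidefinite Hessian. We suppress the index, and pass to subsequences so that bounded scalars converge. The symbol $o_2(1)$ denotes a quadratic form that tends to zero in $L^2$.

**Step 0: notation and basic facts.** Put $\bar A=A/r$ and $\bar B=B/r$, and define

$$
F_H=X^TH\bar A^TX+X^TH\epsilon/r,\qquad Z=F_{\bar B},\qquad\tau=\tanh(r^2Z).
$$

Let $\mathrm E_\circ F=r^2\mathrm E\{\mathrm{sech}^2(r^2Z)F\}$ and $\|F\|_\circ=(\mathrm E_\circ F^2)^{1/2}$. The first- and second-order conditions say that, for all $H\in\mathbb R^{p\times q}$,

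$$
\mathrm E(\tau F_H)=\mathrm{tr}(\bar B^TH),\qquad\|F_H\|_\circ\le\|H\|.\tag{S7}
$$

Let $g=(X,\epsilon)$. We identify a $p\times q$ matrix with the $(p+q)\times q$ matrix obtained by appending zero rows. Diagonalize

$$
Z=\sum_iz_ig_i^2,\qquad g_i=u_i^Tg,
$$

where the $u_i$ form an orthonormal basis of $\mathbb R^{p+q}$. Put

$$
t_i=\mathrm E(\tau g_i^2),\qquad m=\mathrm E\tau,\qquad w_i=\|\bar A^Tu_i\|^2.
$$

Then $|t_i|\le1$ and $\sum_iw_i=1$. For a quadratic form $F$, let $F^d$ be its diagonal part in the variables $g_i$, so that $\|F^d\|_2\le\|F\|_2$. We use five facts.

**(a)** The products $g_ig_j$ with $i<j$ are $\mathrm E_\circ$-orthogonal to one another and to all diagonal forms, and $\mathrm E(\tau g_ig_j)=0$. This holds because $Z$ is unchanged when any $g_i$ changes sign.

**(b)** For all $i,j$,
$$2(z_i-z_j)\mathrm E_\circ(g_i^2g_j^2)=t_i-t_j.$$
This follows from $\mathrm E\{(g_j\partial_i-g_i\partial_j)(\tau g_ig_j)\}=0$. In particular, the $t_i$ are ordered in the same way as the $z_i$.

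**(c)** $\sum_i(t_i-m)^2\le2$, by Bessel's inequality for the orthonormal functions $(g_i^2-1)/\sqrt2$.

**(d)** $\|Z\|_\circ\le1/r$, because $z^2\mathrm{sech}^2z\le1$.

**(e)** If $z_j\ne0$, then $\mathrm E_\circ(g_j^2|F|)\le C\|F\|_2/|z_j|$ for every quadratic form $F$.

To prove (e), write $F=\sum_{k=0}^2F_kg_j^k$, where $F_k$ is independent of $g_j$ and $\|F_k\|_2\le C\|F\|_2$. Integrate over $g_j$ first. The functions $|x|^{k+1}e^{-x^2/2}$ are bounded, and for every real $y$,

$$
\int_{\mathbb R} r^2\mathrm{sech}^2\{r^2(z_jx^2+y)\}\,|x|\,dx\le2/|z_j|.
$$

**Step 1: $\kappa=\|Z\|_2$ is bounded away from zero and infinity.** Let $\Xi=\|\bar A^TX\|^2$, so that $\Xi^d=\sum_iw_ig_i^2$. Since $\|X^T\bar A\epsilon/r\|_\circ\le1$, (S7) with $H=\bar A$ and fact (a) give

$$
\|\Xi^d\|_\circ\le\|\Xi\|_\circ\le2.
$$

Suppose that $r^2\kappa\le1$. Chebyshev's inequality and (S6) give $\mathrm E[\Xi^21\{|r^2Z|\le K\}]\ge1-C/K$ for all $K>0$. Hence $\|\Xi\|_\circ^2\ge cr^2$, which is impossible for large $r$. So $r^2\kappa>1$, and (S6) gives $\mathrm E(\tau Z)\ge c\kappa$.

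Put $\mu=\mathrm EZ=\mathrm{tr}(\bar B^T\bar A)$ and $\Psi=\sum_iz_i^2g_i^2$. Multiply (b) by $z_iw_j$ and sum over $i,j$ to get

$$
\mathrm E(\tau Z)=\mu\,\mathrm E(\tau\Xi)+2\mathrm E_\circ(\Psi\,\Xi^d)-2\mathrm E_\circ\Big(Z\sum_jz_jw_jg_j^2\Big).\tag{S8}
$$

Here $|\mu|\le\kappa$, and (S7) gives $|\mathrm E(\tau\Xi)|\le\kappa+1/r$. Since $|z_j|\le\kappa$, fact (d) bounds the last term in absolute value by $4\kappa/r$. Gaussian integration by parts gives

$$
2\|\Psi\|_\circ^2=\mathrm E\Big[\tau\Big\{(Z-\mu)\Psi-2\sum_iz_i^3g_i^2\Big\}\Big]\le C\kappa^3.
$$

So (S8) yields $c\kappa\le\kappa^2+C\kappa^{3/2}+5\kappa/r$, and $\kappa$ is bounded away from zero. Also $\|\bar B\|^2=\mathrm E(\tau Z)\le\kappa\le C\|\bar B\|$, so $\kappa$ and $\|\bar B\|$ are bounded.

By (S6), it follows that

$$
\|\tau-\mathrm{sgn}\,Z'\|_2\to0\qquad\text{whenever }Z'=Z+o_2(1).\tag{S9}
$$

**Step 2: the form of the stationary point.** Let $T=\mathrm E(\tau gg^T)=\sum_it_iu_iu_i^T$, and let $\Pi$ be the projection onto the first $p$ coordinates of $\mathbb R^{p+q}$. Apply (S9) with $Z'=X^T\bar B\bar A^TX$, which is independent of $\epsilon$. Bessel's inequality gives

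$$
\|\mathrm E(\tau X\epsilon^T)\|\le\|\tau-\mathrm{sgn}\,Z'\|_2\to0,
$$

that is, $\|T\Pi-\Pi T\|\to0$.

Put $t_i^\pm=\max(\pm t_i,0)$ and $T_-=\sum_it_i^-u_iu_i^T$. In the basis $(u_i)$, the entries of $T_-\Pi-\Pi T_-$ are no larger in absolute value than those of $T\Pi-\Pi T$. Using stationarity and $\Pi\bar A=\bar A$, we get, in Frobenius norm,

$$
\bar B=\Pi T\bar A+\mathrm E(\tau X\epsilon^T)/r=T\bar A+o(1),\qquad H_-:=\Pi T_-\bar A=T_-\bar A+o(1).\tag{S10}
$$

For any $(p+q)\times q$ matrix $H$ we have $\|g^TH\bar A^Tg\|_2\le\sqrt3\|H\|$. Taking diagonal parts therefore gives

$$
Z=U-V+o_2(1),\qquad F_{H_-}^d=V+o_2(1),\tag{S11}
$$

where $U=\sum_it_i^+w_ig_i^2$ and $V=\sum_it_i^-w_ig_i^2$. In particular, $\max_i|z_i-t_iw_i|\to0$. Define

$$
P_\pm=\lim\sum_it_i^\pm w_i,\qquad S_\pm=\lim\sum_i(t_i^\pm)^2w_i,\qquad\alpha_\pm=\lim\max_i(\pm z_i).
$$

The form $Z$ vanishes when $X=0$, so $\alpha_\pm\ge0$.

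Suppose that $P_-=0$. Then $Z=U+o_2(1)$, and (S9) gives $\tau\to1$ in $L^2$. So $T-I\to0$ in operator norm, and $\|\bar B-\bar A\|\to0$. Lemma 4 then forces $B=A$, which was excluded. Similarly, $P_+=0$ forces $B=-A$. Hence $P_\pm>0$ and $S_\pm\ge P_\pm^2>0$.

**Step 3: a consequence of the second-order condition.** We claim that

$$
P_-S_++P_+S_-\le2(\alpha_++\alpha_-)\frac{S_+S_-}{S_++S_-}.\tag{S12}
$$

The claim is unchanged when $B$ is replaced by $-B$, so in this step we may assume $m\ge0$. Then (c) gives $\sum_i(t_i^-)^2\le2$.

Fix $\delta>0$, and let $V_\delta$ be the sum of the terms of $V$ with $t_j^-w_j\ge\delta$. By Hölder's inequality,

$$
\mathrm E(V-V_\delta)\le\delta^{1/3}\sum_j(t_j^-)^{2/3}w_j^{2/3}\le(2\delta)^{1/3}.\tag{S13}
$$

There are at most $1/\delta$ terms in $V_\delta$, and eventually each has $|z_j|\ge\delta/2$. So (e) gives $\mathrm E_\circ(V_\delta|F|)\le C_\delta\|F\|_2$ for every quadratic form $F$. In particular, $\|V_\delta\|_\circ$ is bounded, and (d) gives $\mathrm E_\circ(V_\delta Z)\to0$.

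Put $I_\delta=\mathrm E_\circ(V_\delta V)$, and take the test direction

$$
H=H_-+\frac{S_-}{S_++S_-}\,\bar B.
$$

By (S10), $\|H\|^2\to S_+S_-/(S_++S_-)$. By (a), (S11), (S7) and $0\le V_\delta\le V$,

$$
I_\delta=\mathrm E_\circ(V_\delta F_H)+o(1)\le\|H\|\,\|V_\delta\|_\circ+o(1)\le\|H\|\,I_\delta^{1/2}+o(1).
$$

Hence $\limsup I_\delta\le S_+S_-/(S_++S_-)$.

On the other hand, (S11) gives $I_\delta=\mathrm E_\circ(V_\delta U)+o(1)$. By (b) and (S13),

$$
\begin{aligned}
2\big(\max_iz_i-\min_iz_i\big)\mathrm E_\circ(V_\delta U)&\ge\sum_i\ \sum_{j:\,t_j^-w_j\ge\delta}t_i^+w_i\,t_j^-w_j\,(t_i^++t_j^-)\\
&\ge P_-S_++P_+S_--2(2\delta)^{1/3}-o(1).
\end{aligned}
$$

Letting $\delta\downarrow0$ proves (S12).

**Step 4: only two eigenvalues survive, and they are opposite.** Replacing $B$ by $-B$ if necessary, assume now that $\alpha_-\ge\alpha_+$. By (S12), $\alpha_->0$. Number the eigenvalues so that $z_1$ is the largest and $z_2$ the smallest. By (b), $t_1$ and $t_2$ are the largest and smallest of the $t_i$.

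Put $s_+=\lim t_1$ and $s_-=-\lim t_2$. Both are positive because $P_\pm>0$. We have $t_1w_1\to\alpha_+$ and $t_2w_2\to-\alpha_-$, so $R_\pm=P_\pm-\alpha_\pm\ge0$. We first show that

$$
s_+-s_-\le\frac{2R_+-(4/\pi)(\alpha_--\alpha_+)}{\alpha_++\alpha_-}.\tag{S14}
$$

Let $U'=\sum_{i>2}t_i^+w_ig_i^2$, whose mean tends to $R_+$. Write $(g_1,g_2)=\sqrt G(\cos\varphi,\sin\varphi)$, so that $t_1+t_2=\mathrm E(\tau G)$. By (S9) and (S11),

$$
t_1+t_2\le \mathrm E\{G\,\mathrm{sgn}(\alpha_+g_1^2-\alpha_-g_2^2+U')\}+o(1).
$$

The sign here equals $\mathrm{sgn}(\cos2\varphi-y_0+y_1)$, where

$$
y_0=\frac{\alpha_--\alpha_+}{\alpha_++\alpha_-}\in[0,1],\qquad y_1=\frac{2U'}{G(\alpha_++\alpha_-)}\ge0.
$$

Its average over $\varphi$ is $-(2/\pi)\arcsin\max(y_0-y_1,-1)$. This is at most $y_1-2y_0/\pi$, because $y\le\arcsin y\le\pi y/2$ on $[0,1]$. Multiplying by $G$ and using $\mathrm EG=2$ proves (S14).

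Now put $\rho=P_-S_+/(P_+S_-)$. Inequality (S12) is equivalent to $P_+(1+\rho)+P_-(1+1/\rho)\le2(\alpha_++\alpha_-)$, and hence to

$$
\alpha_+\Big(\rho+\frac1\rho-2\Big)+R_+(1+\rho)+R_-\Big(1+\frac1\rho\Big)\le(\alpha_--\alpha_+)\Big(1-\frac1\rho\Big).\tag{S15}
$$

All three terms on the left are nonnegative.

Suppose that the right side is positive. Then $\rho>1$ and $\alpha_--\alpha_+>2R_+$, so (S14) gives $s_+<s_-$. Since $S_+\le s_+P_+$ and $S_-\ge s_-\alpha_-$, it follows that $\rho<P_-/\alpha_-$. The right side of (S15) is then less than $\alpha_-R_-/P_-\le R_-$, which contradicts (S15).

So every term on the left vanishes. This gives $R_+=R_-=0$, then $\alpha_+=P_+>0$, and then $\rho=1$. Now $S_\pm=s_\pm P_\pm$, so $s_+=s_-=:s$. By (S14), $\alpha_+=\alpha_-=:\alpha$. Consequently,

$$
Z=\alpha(g_1^2-g_2^2)+o_2(1),\qquad w_1,w_2\to w:=\alpha/s\in(0,1/2].\tag{S16}
$$

**Step 5: the shape of $A$.** Recall that $G=g_1^2+g_2^2$. By (b) and (S16), $\mathrm E_\circ(g_1^2g_2^2)\to1/(2w)$. Also, uniformly in $i>2$,

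$$
\mathrm E_\circ(Gg_i^2)=\frac{s-t_i}{2\alpha}+\frac{s+t_i}{2\alpha}+o(1)=\frac1w+o(1).
$$

For $i=1,2$, facts (d) and (e) give $\mathrm E_\circ\{g_i^2(g_1^2-g_2^2)\}\to0$. So $\mathrm E_\circ(Gg_i^2)\to1/w$ for these indices too.

Put $w_{12}=u_1^T\bar A\bar A^Tu_2$. Since $F_{\bar A}=\Xi+o_2(1)$ and $|g_1g_2|\le G$, facts (a) and (e) give

$$
\|G\|_\circ^2\to\frac2w,\qquad \mathrm E_\circ(GF_{\bar A})\to\frac1w,\qquad \mathrm E_\circ(g_1g_2F_{\bar A})=\frac{w_{12}}w+o(1).
$$

The forms $G$ and $g_1g_2$ are $\mathrm E_\circ$-orthogonal. By (S7) and Bessel's inequality,

$$
1\ge\|F_{\bar A}\|_\circ^2\ge\frac1{2w}+\frac{2w_{12}^2}w+o(1).
$$

Since $w\le1/2$, this forces $w=1/2$ and $w_{12}\to0$. The compression of $\bar A\bar A^T$ to the span of $u_1,u_2$ therefore tends to $I_2/2$. By the Courant–Fischer formula, $d_2(A)^2/r^2\ge1/2-o(1)$. This contradicts the choice of the sequence, and proves the first assertion.

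**Step 6: the EM iterates.** The Jacobian of $M$ is symmetric with quadratic form $H\mapsto \mathrm E\{\mathrm{sech}^2(X^TBY)(X^THY)^2\}$, so it is positive definite everywhere. By the first assertion, it has an eigenvalue greater than one at every fixed point other than $\pm A$.

Lee et al. (2019, Theorem 2) prove the following for a $C^1$ map whose Jacobian is everywhere nonsingular: the starts whose orbits converge to a fixed point with a Jacobian eigenvalue of modulus greater than one form a null set. Applying this to $M$ completes the proof. ∎
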